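# Sparsity of Networks With Moderate Output Weights Is Nearly Determined by Projections of the Dictionary

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many units a network with a linear output needs to approximate the labels of binary classification tasks on $m$ points. The dictionary of units is an arbitrary bounded set. Its projection index is the largest ratio between the rank of an orthogonal projection and the metric entropy of the projected dictionary. Suppose that the index is finite at an inverse polynomial resolution and that no label is nearly certain in advance. With correspondingly bounded output weights, counting shows that the index is a lower bound for random tasks, up to a logarithm. We prove a converse: with quasi-polynomial output weights, the index times $m^{o(1)}$ units suffice for every task. Polynomial weights suffice if a factor $m^{\tau}$ is allowed, for any fixed $\tau>0$. We also determine the metric entropy of the class of networks with $n$ units and bounded output weights, up to logarithmic factors and a polynomial change of resolution. For binary-valued dictionaries with an irreducible symmetry group, the index depends only on the sizes of the dictionary and the domain.**

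***Index Terms*— Binary classification, dictionaries of computational units, metric entropy, network capacity, sparse approximation, subgaussian distributions.**

## I. Introduction

On a domain of $m$ points, any dictionary of computational units that spans the space of all functions computes every classification task with $m$ units. Some dictionaries need far fewer. One would like to know which property of a dictionary accounts for the difference.

Kůrková and Sanguineti [1] posed this question for tasks drawn from a product distribution that expresses prior knowledge. They replaced the number of units by the $l_1$-norm of the output weights and proved that, when prior knowledge is weak, sparsity requires a large dictionary. They also noted that a large dictionary need not be a good one. Their later work gives limitations of a similar kind in terms of growth functions and the Vapnik–Chervonenkis dimension [2].

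Upper bounds close to those suggested by counting are known for particular units and domains. Examples are perceptrons on points in general position [3], rectified linear units [4], and exact covers of subsets of the Boolean cube by hyperplanes [5]. The capacity of threshold architectures was estimated in [6]. In signal processing, Akçakaya and Tarokh [7] bounded the error of sparse approximation from below in terms of the size of the dictionary. Mulayoff and Michaeli [8] proved lower bounds of this type and nearly matched them with specially constructed dictionaries. These upper bounds rely on the form of the units, and do not say how well an arbitrary given dictionary performs.

In this paper, we answer this question up to a subpolynomial factor, for networks with a linear output and moderately large output weights. For a dictionary $G$ in the unit ball, let

$$R_\delta(G):=\max\left\{1,\ \max_{P\ne0}\frac{\operatorname{rank}P}{H_\delta(PG)}\right\}.\tag{1}$$

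Here $P$ ranges over orthogonal projections, and $H_\delta(PG)$ is the logarithm of the number of projected units that can be told apart at resolution $\delta$. Assume that $1/\delta$ is polynomial in $m$ and that $R_\delta(G)$ is finite.

Counting after a projection gives a lower bound. If the labels are independent, with probabilities bounded away from $0$ and $1$, and the output weights have $l_1$-norm at most $1/(2\delta)$, then approximating a typical task requires at least a constant times $R_\delta(G)/\ln m$ units (Theorem 3.2). Our main result, Theorem 6.4, says that there is essentially no other obstacle. Every function can be approximated to any inverse polynomial relative accuracy with

$$R_\delta(G)\,\exp\!\big(O(\sqrt{\ln m\,\ln\ln m})\big)$$

units and quasi-polynomial output weights. Nothing is assumed about the activation function, the depth of the subnetworks that form the units, or the geometry of the domain.

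The first step is a formula for capacity (Theorem 5.1). Up to logarithmic factors and a polynomial change of resolution, the metric entropy of the networks with $n\le2m$ units and output weights of $l_1$-norm at most $1$ equals

$$\min_V\ \big(\dim V+n\,H_\delta(P_{V^\perp}G)\big),$$

where $V$ ranges over subspaces. Thus the capacity falls substantially short of $n$ times that of one unit only when most of the variety of the units is confined to a subspace of small dimension.

These statements have relatives in two other areas. When $G$ is an algebraic variety and weights are unrestricted, Terracini's lemma [9] gives the dimension of the set of $n$-term combinations, and the maximal rank is at most twice the generic rank [10]. In abelian groups of bounded torsion, the theorems of Sanders [11] and of Gowers, Green, Manners, and Tao [12] explain slow growth of sumsets by subgroups. Both analogies guided our formulation, but the proofs use neither. They construct subgaussian distributions on differences of units and apply classical theorems of Talagrand and Pisier.

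Section II fixes notation, and Section III proves the lower bound. Section IV develops the subgaussian tools. Section V proves the capacity formula and Section VI the main theorem. Section VII draws consequences for the choice of a dictionary. Sections VIII and IX contain a summary and a discussion of limitations.

## II. Preliminaries

Let $X$ be a set of $m\ge2$ points. We write $\mathcal F(X)$ for the space of real functions on $X$, with $\langle f,g\rangle=\sum_x f(x)g(x)$ and the associated norm $\|\cdot\|$. A *task* is an element of $\mathcal B(X):=\{-1,1\}^X$.

A *dictionary* is any subset $G$ of the unit ball of $\mathcal F(X)$ that contains $0$. Units with values in $[-1,1]$ fit this convention after division by $\sqrt m$. We put

$$\mathcal N_n(G):=\Big\{\sum_{i=1}^n w_ig_i\ \Big|\ g_i\in G,\ \sum_{i=1}^n|w_i|\le1\Big\}.$$

Thus $W\mathcal N_n(G)$ consists of the input–output functions of networks with at most $n$ units whose output weights have $l_1$-norm at most $W$. The *sparsity* $s_G(f,\varepsilon,W)$ is the least $n\ge1$ for which some $u\in W\mathcal N_n(G)$ satisfies $\|f-u\|\le\varepsilon$. It is infinite if there is no such $n$. When $f$ is a task and $\varepsilon<1$, the sign of $u$ classifies every point correctly.

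A set is *$\delta$-separated* if its distinct points are at distance at least $\delta$. The *metric entropy* $H_\delta(F)$ of a nonempty bounded set $F$ is the natural logarithm of the largest size of a $\delta$-separated subset. It is either $0$ or at least $\ln2$. Every point of $F$ is at distance less than $\delta$ from a maximal $\delta$-separated subset.

Projections are always orthogonal. To take symmetries into account, we fix a finite group $\mathcal U$ of orthogonal operators that map $G$ onto itself. An operator is *invariant* if it commutes with $\mathcal U$, and a set is invariant if $\mathcal U$ preserves it. The *projection index* $R_\delta(G)$ is defined by (1), with the maximum over invariant projections. All results hold for every choice of $\mathcal U$, and the trivial group gives the statements of the Introduction.

The index is finite if for every unit vector $v$ some $g\in G$ satisfies $|\langle g,v\rangle|\ge\delta$. When finite, it is at most $m/\ln2$. It does not increase when $\delta$ decreases.

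Throughout, $0<\delta\le1$ and

$$L:=\ln(8m/\delta),\qquad B:=512\,m/\delta^2,$$

so that $L>2$ and $\ln B\le3L$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\preceq$ denotes the usual order on symmetric operators.

## III. Probabilistic Lower Bounds

In this section, we apply the union bound, as in [1], but to projections of the dictionary.

*Lemma 3.1:* For every dictionary $G$, the set $\mathcal N_n(G)$ is covered by at most $\exp\big(3n\ln(3n/\delta)H_\delta(G)\big)$ balls of radius $2\delta$.

*Proof:* If $H_\delta(G)=0$, then all units have norm less than $\delta$, and one ball suffices. Otherwise, replace each unit by a nearest point of a maximal $\delta$-separated subset of $G$, and round each weight toward zero to a multiple of $\delta/n$. Each operation moves the function by at most $\delta$. There are at most $(e^{H_\delta(G)}\,3n/\delta)^n$ outcomes, and $H_\delta(G)\ge\ln2$. □

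For $0<\eta\le1/2$, call a distribution on $\mathcal B(X)$ *$\eta$-uncertain* if the conditional probability of $f(x)=1$, given all other labels, always lies in $[\eta,1-\eta]$. This covers the product distributions of [1] with all $p_i\in[\eta,1-\eta]$, and also Markov random fields with bounded local fields.

*Theorem 3.2:* Let $f$ be drawn from an $\eta$-uncertain distribution, and assume that either

a) $0<\varepsilon\le1/(4m)$; or

b) $0<\varepsilon\le1$ and the labels are independent.

Let $W\ge1$, $\delta=\varepsilon/W$, and $R=R_\delta(G)$. If $R<\infty$, then

$$\Pr\big(s_G(f,\varepsilon,W)\le c_\eta R/L\big)\le2e^{-c_\eta R},$$

where $c_\eta>0$ depends only on $\eta$. If $R=\infty$, then in case a) $\Pr(s_G(f,\varepsilon,W)<\infty)\le1-\eta$.

*Proof:* We first show that there is $a=a(\eta)\in(0,1)$ such that, for every projection $P$ of rank $r\ge1$ and every $z$,

$$\Pr(\|Pf-z\|\le3\varepsilon)\le2e^{-ar}.\tag{2}$$

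In case a), let $v_x$ be the projection of the indicator of $x$. Choose a set $X'$ of $r$ points whose vectors $v_x$ span a parallelepiped of the largest volume. By Cramer's rule, every $v_y$ is a combination of these vectors with coefficients in $[-1,1]$. Hence, for $u$ in the range of $P$,

$$\|u\|^2=\sum_{y\in X}\langle u,v_y\rangle^2\le mr\sum_{x\in X'}\langle u,v_x\rangle^2 .$$

So the matrix with columns $v_x$, $x\in X'$, has least singular value at least $1/m$. Distinct tasks that agree outside $X'$ therefore have projections at distance at least $2/m>6\varepsilon$. Given the labels outside $X'$, at most one labeling of $X'$ belongs to the event in (2). Its conditional probability is at most $(1-\eta)^r$.

In case b), we use the following small-ball inequality [13, Cor. 2.4]. If $\xi$ has independent centered coordinates with variance $1$ and $\psi_2$-norms at most $K$, then for every nonzero matrix $A$ and every $y$,

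$$\Pr\big(\|A\xi-y\|<\tfrac12\|A\|_{HS}\big)\le2\exp\big(-c\|A\|_{HS}^2/(K^4\|A\|^2)\big).$$

Let $\xi$ consist of the standardized labels, and let $A$ be $P$ times the diagonal matrix of their standard deviations. Then $\|A\|\le1$, $\|A\|_{HS}^2\ge2\eta r$, and $K\le C/\sqrt\eta$. This proves (2) for $r>18/\eta$. For smaller $r$, (2) is trivial if $a$ is small enough.

Put $c_\eta=a/5$ and $n=\lfloor c_\eta R/L\rfloor\le m$. We may assume that $n\ge1$, so $R>1$. Let $P$ attain the maximum in (1). Then $H_\delta(PG)=r/R$ and $r\ge R\ln2$. If $s_G(f,\varepsilon,W)\le n$, then by Lemma 3.1, applied to $PG$, the vector $Pf$ lies in one of at most $e^{3c_\eta r}$ fixed balls of radius $3\varepsilon$. By (2), this has probability at most $2e^{-2c_\eta r}\le2e^{-c_\eta R}$.

If $R=\infty$, some $P\ne0$ satisfies $\|Pg\|<\delta$ on $G$. Finite sparsity then forces $\|Pf\|\le2\varepsilon$, which in case a) has probability at most $1-\eta$. □

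Projections cannot be replaced by restrictions to subsets of the domain. Split $X$ into pairs, and let $G$ consist of zero, the point indicators, and the normalized tasks that are constant on each pair. On any $r$ points, $G$ has at least $2^{r/2}$ restrictions. Yet its projection onto the functions that sum to zero on each pair has only $m+1$ elements. Hence $R_\delta(G)\ge m/(2\ln(m+1))$.

## IV. Subgaussian Distributions on Dictionaries

In this section, we convert metric entropy into covariance of subgaussian random vectors.

A random vector $Y$ is *$\sigma$-subgaussian* if $\mathrm E\,e^{\langle v,Y\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. It then has mean zero and covariance at most $\sigma^2I$. The property is preserved under mixtures, and the parameters $\sigma^2$ add under independent sums. We denote by $\gamma$ a standard Gaussian vector in the space under consideration.

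We need four classical results. The first follows from the majorizing measure theorem [14, Ch. 2]. For the second and third see [15, Chs. 2 and 5], and for the fourth see [16].

*Theorem 4.1:* The following hold in a Euclidean space of dimension $k$.

1) *(Talagrand)* There is an absolute constant $C_0\ge1$ such that $(\mathrm E\,\nu(Y)^2)^{1/2}\le C_0\sigma\,\mathrm E\,\nu(\gamma)$ for every seminorm $\nu$ and every $\sigma$-subgaussian $Y$.

2) *(Pisier)* If $\nu$ is a norm, $\theta$ is a measurable map into its unit ball, and $T=\mathrm E\,\theta(\gamma)\gamma^{\top}$, then $\mathrm E\,\nu(T\gamma)\le C\ln(2k)$.

3) *(Sudakov)* If $F$ is finite and $\rho$-separated, then $\mathrm E\max_{\theta\in F}\langle\theta,\gamma\rangle\ge c\rho\sqrt{\ln\operatorname{card}F}$.

4) *(Maurey)* If all elements of $F$ have norm at most $\rho$, then every point of $\operatorname{conv}F$ is within $\rho/\sqrt N$ of an average of $N$ elements of $F$.

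The usual trace-duality argument reverses the first inequality.

*Lemma 4.2:* If $Z$ is $1$-subgaussian in dimension $k$ and has covariance $S\succeq\alpha I$ with $\alpha>0$, then for every seminorm $\nu$,

$$\mathrm E\,\nu(\gamma)\le C\alpha^{-1}\ln(2k)\,(\mathrm E\,\nu(Z)^2)^{1/2}.$$

*Proof:* By approximation, assume that $\nu$ is a norm, with dual norm $\nu^*$. Choose a measurable $\theta$ with $\nu^*(\theta(y))\le1$ and $\langle\theta(y),y\rangle=\nu(y)$, and put $T=\mathrm E\,\theta(\gamma)\gamma^\top$. Then

$$\mathrm E\,\nu(\gamma)=\operatorname{tr}T=\mathrm E\langle TS^{-1}Z,Z\rangle\le(\mathrm E\,\nu^*(TS^{-1}Z)^2)^{1/2}(\mathrm E\,\nu(Z)^2)^{1/2}.$$

The vector $S^{-1}Z$ is $\alpha^{-1}$-subgaussian. By parts 1) and 2) of Theorem 4.1, the first factor on the right is at most $C_0\alpha^{-1}\mathrm E\,\nu^*(T\gamma)\le C\alpha^{-1}\ln(2k)$. □

Now let $G$ be a dictionary contained in an invariant subspace $\mathcal E$ of $\mathcal F(X)$. Fix a finite invariant set $G'\subseteq G$ such that every point of $G$ is within $\delta/4$ of $G'$. For a positive definite operator $Q$ on $\mathcal E$, define a smoothed entropy

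$$h(Q):=-\ln\ \min_\pi\ \max_{z\in\mathcal E}\ \sum_{g\in G'}\pi(g)\,e^{-\|Q^{1/2}(g-z)\|^2/2},\tag{3}$$

where $\pi$ ranges over probability distributions on $G'$. The maximum can be restricted to the compact set $\operatorname{conv}G'$. So both extrema are attained, and $h$ is continuous. It is also nondecreasing with respect to $\preceq$.

Let $\mathcal C(Q)$ be the set of covariances of symmetric $1$-subgaussian vectors with values in $(Q/2)^{1/2}(G'-G')$. This set is nonempty, compact, and convex. If $Q$ is invariant, the set is preserved under conjugation by $\mathcal U$.

*Lemma 4.3:* The function $h$ has the following properties.

1) $h(I/4)\le1/8$.

2) If $P$ is a projection with $Q\succeq(B/4)P$ and $H_\delta(PG)>0$, then $h(Q)\ge\frac14+\frac12\min\{H_\delta(PG),m\}$.

3) For every $\Delta\succeq0$ there is $S\in\mathcal C(Q)$ such that

$$h\big(Q^{1/2}(I+\Delta)Q^{1/2}\big)\le h(Q)+\tfrac12\operatorname{tr}(\Delta S).$$

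*Proof:* 1) Take $z=0$.

2) Let $M=e^{H_\delta(PG)}\ge2$ and $t=\min\{\ln M,m\}$. Let $\pi$ be uniform on $M$ points of $G'$ whose projections are $\delta/2$-separated. For any $z$, all but at most one of them satisfy $\|P(g-z)\|\ge\delta/4$. Hence the sum in (3) is at most

$$M^{-1}+e^{-4m}\le(2^{-1/2}+e^{-3})e^{-t/2}\le e^{-1/4-t/2}.$$

3) Let $Q'=Q^{1/2}(I+\Delta)Q^{1/2}$, and let $\pi$ attain the minimum in (3) for $Q'$. With this $\pi$, let $z$ maximize the sum in (3) for $Q$. The maximum $M$ satisfies $M\ge e^{-h(Q)}$.

Draw $g$ with probability $M^{-1}\pi(g)e^{-\|Q^{1/2}(g-z)\|^2/2}$, and put $Y=Q^{1/2}(g-z)$. Completing the square and using the maximality of $z$, we get

$$\mathrm E\,e^{\langle v,Y\rangle}=\frac{e^{\|v\|^2/2}}{M}\sum_g\pi(g)\,e^{-\|Q^{1/2}(g-z)-v\|^2/2}\le e^{\|v\|^2/2}.$$

Let $S$ be the covariance of $Y$. If $Y'$ is an independent copy of $Y$, then $(Y-Y')/\sqrt2$ shows that $S\in\mathcal C(Q)$. By Jensen's inequality,

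$$e^{-h(Q')}\ge M\,\mathrm E\,e^{-\langle\Delta Y,Y\rangle/2}\ge e^{-h(Q)-\operatorname{tr}(\Delta S)/2}.\qquad\square$$

The completion of the square in part 3) is familiar from Gaussian measures on lattices [17], where the maximum is at the origin. Choosing the center to be a maximizer makes it available for any finite set.

## V. Capacity of Sparse Networks

In this section, we estimate how many different functions can be computed with $n$ units. For a dictionary $G$ in an invariant subspace $\mathcal E$, define

$$\kappa_\delta(G,n):=\min_V\big(\dim V+n\,H_\delta(P_{V^\perp}G)\big),$$

where $V$ ranges over the invariant subspaces of $\mathcal E$.

*Theorem 5.1:* Let $1\le n\le2m$ and $\kappa=\kappa_\delta(G,n)$. Then, with $\delta_1=(\delta/8m)^C$,

$$H_{7\delta}(\mathcal N_n(G))\le3L\kappa\qquad\text{and}\qquad H_{\delta_1}(\mathcal N_n(G))\ge c\,\kappa/L^4 .$$

*Proof:* Let $V$ attain the minimum. Its unit ball is covered by $(3/\delta)^{\dim V}$ balls of radius $\delta$. Together with Lemma 3.1 for $P_{V^\perp}G$, this covers $\mathcal N_n(G)$ by at most $e^{3L\kappa}$ balls of radius $3\delta$. The first inequality follows.

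For the second, we may assume that $\kappa>0$, and so $\kappa\ge\ln2$. Let $k=\dim\mathcal E$.

*Step 1: A subgaussian vector with covariance in many directions.* Put $T=2\lceil\log_2B\rceil\le CL$ and $Q_0=I/4$. Given an invariant $Q_t$, let $S_t$ maximize $\ln\det(I+nS)$ over $\mathcal C(Q_t)$. By strict concavity, $S_t$ is unique and hence invariant. Define

$$\Delta_t=(I+nS_t)^{-1},\qquad D_t=\operatorname{tr}(I-\Delta_t),\qquad Q_{t+1}=Q_t^{1/2}(I+\Delta_t)Q_t^{1/2}.$$

Let $D=\max_{t<T}D_t$. We claim that

$$\kappa\le(T+2)D.\tag{4}$$

The optimality of $S_t$ gives $\operatorname{tr}(\Delta_tS)\le\operatorname{tr}(\Delta_tS_t)=D_t/n$ for all $S\in\mathcal C(Q_t)$. By parts 1) and 3) of Lemma 4.3,

$$h(Q_T)\le\tfrac18+TD/(2n).$$

Since $0\preceq\Delta_t\preceq I$, we have $4Q_t\preceq2^tI$ and

$$\log_2\det(I+\Delta_t)\ge\operatorname{tr}\Delta_t\ge k-D.$$

Thus the eigenvalues of $4Q_T$ are at most $2^T$, and their product is at least $2^{T(k-D)}$. At most $2D$ of them are smaller than $2^{T/2}$.

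Let $V$ be the span of the corresponding eigenvectors, and let $P$ be the projection onto its complement in $\mathcal E$. Then $V$ is invariant and $Q_T\succeq(B/4)P$. Part 2) of Lemma 4.3 gives $n\min\{H_\delta(PG),m\}\le TD$, an inequality that is trivial when the entropy is zero. As $\kappa\le\min\{2D+nH_\delta(PG),m\}$, we obtain (4).

Fix $t$ with $D_t=D$, and put $A=(Q_t/2)^{1/2}$, so that $\|A\|\le e^{CL}$. Let $Z$ be a symmetric $1$-subgaussian vector with values in $A(G'-G')$ and covariance $S_t$. The eigenvalues $\lambda_i\in[0,1]$ of $S_t$ satisfy

$$\sum_i\min\{1,n\lambda_i\}\ge D\ge c/L.$$

Those below $D/(2nm)$ contribute at most $D/2$. The others lie in at most $CL$ dyadic intervals. Hence there is $\beta\in[e^{-CL},1]$ such that the number $r$ of eigenvalues in $[\beta,2\beta)$ satisfies

$$r\min\{1,n\beta\}\ge cD/L\ge c\kappa/L^2.\tag{5}$$

Let $\Pi$ be the corresponding spectral projection, and put $Y=\Pi Z$.

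*Step 2: From covariance to entropy.* We work in the range of $\Pi$. Let $F$ consist of the vectors $y/\max\{\|y\|,\sqrt\beta\}$, where $y$ is a value of $Y$. This is a finite symmetric spanning subset of the unit ball. Let $\nu$ be the norm with unit ball $\operatorname{conv}F$. Then

$$\mathrm E\,\nu(Y)^2\le\mathrm E\|Y\|^2+\beta\le3\beta r.$$

By Lemma 4.2 and Markov's inequality, $\Pr(\nu(\gamma)\le v)\ge1/2$ for $v=CL\sqrt{r/\beta}$.

Let $N=\lceil100v^2/r\rceil\le CL^2/\beta$, and let $F_N$ be the set of averages of $N$ elements of $vF$. By Maurey's bound, $\gamma$ is within $\sqrt r/10$ of $F_N$ with probability at least $1/2$. Any ball of radius $\sqrt r/5$ has Gaussian measure at most $(2\pi)^{-r/2}$ times its volume, hence at most $(\sqrt e/5)^r\le e^{-r}$. Therefore

$$H_{\sqrt r/10}(F_N)\ge r-\ln2\ge r/4.$$

The set $F_N$ lies in the image of $\mathcal N_{2N}(G)$ under the operator $2v\beta^{-1/2}\Pi A$, whose norm is at most $e^{CL}$. So $H_\rho(\mathcal N_{2N}(G))\ge r/4$ for $\rho=e^{-CL}$.

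Finally, every element of $\mathcal N_{2N}(G)$ is a sum of $J=\lceil2N/n\rceil\le e^{CL}$ elements of $\mathcal N_n(G)$. Approximating each summand by a point of a maximal $\rho/(2J)$-separated subset, we get

$$H_{\rho/(2J)}(\mathcal N_n(G))\ge\frac{r}{4J}\ge\frac{c\,r\min\{1,n\beta\}}{L^2}.$$

The second inequality now follows from (5). □

Theorem 5.1 shows that networks with about $R_\delta(G)$ units have nearly the largest possible entropy in every invariant projection. This does not yet imply that a prescribed function is close to such a network.

## VI. Sparse Approximation of All Functions

In this section, we prove the converse to Theorem 3.2. We first find coordinates in which differences of units carry a subgaussian distribution that is nondegenerate in every direction. We then show that a few values of any such distribution generate every function.

Selecting coordinates by a determinant potential is in the spirit of Barthe [18] and Forster [19].

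*Proposition 6.1:* Let $R_\delta(G)\le R<\infty$, and let $q$ be a positive integer. There are an operator $A$ with $I\preceq A\preceq B^{q/2}I$ and a symmetric $1$-subgaussian vector $Z$ with finitely many values, all in $A\mathcal N_2(G)$, whose covariance is at least $\alpha I$, where

$$\alpha=\big(8q^2LR\,m^{1/q}\big)^{-1}.$$

*Proof:* Take $\mathcal E=\mathcal F(X)$ and $t_i=B^{-i}/4$. Among invariant operators with $I\preceq Q\preceq2B^qI$, let $Q$ maximize

$$\Phi(Q)=q\alpha\ln\det Q-\sum_{i=0}^{q-1}h(t_iQ).$$

We claim that $Q\preceq B^qI$. Let $r_i$ be the number of eigenvalues of $Q$ that are at least $B^i$, and suppose that $r_q\ge1$. As $r_0=m$, some $i<q$ satisfies $r_i\le m^{1/q}r_{i+1}$.

Obtain $\tilde Q$ from $Q$ by lowering to $B^i$ all eigenvalues that exceed $B^i$. The operator $\tilde Q$ is feasible, and the first term of $\Phi$ decreases by at most

$$q\alpha\,r_i\ln(2B^q)\le4q^2L\alpha\,r_i\le r_{i+1}/(2R).$$

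None of the terms $h(t_jQ)$ increases. Let $P$ be the spectral projection of $Q$ for the eigenvalues that are at least $B^{i+1}$. It is invariant, so $H_\delta(PG)\ge r_{i+1}/R$. Since $t_iQ\succeq(B/4)P$ and $t_i\tilde Q\preceq I/4$, Lemma 4.3 gives

$$h(t_iQ)-h(t_i\tilde Q)\ge\tfrac18+r_{i+1}/(2R).$$

Hence $\Phi(\tilde Q)>\Phi(Q)$. This contradiction proves the claim.

Let $\Delta\succeq0$ be invariant with trace $1$. By the claim, $Q^{1/2}(I+\Delta)Q^{1/2}$ is feasible. Also $\det(I+\Delta)\ge2$. The maximality of $Q$ and part 3) of Lemma 4.3 give $S_i\in\mathcal C(t_iQ)$ with

$$q\alpha\ln2\le\tfrac12\sum_{i=0}^{q-1}\operatorname{tr}(\Delta S_i).$$

So the compact convex set $\mathcal C=\operatorname{conv}\bigcup_i\mathcal C(t_iQ)$ contains an $S$ with $\operatorname{tr}(\Delta S)\ge\alpha$.

The same holds when $\Delta$ is not invariant: apply the statement to the average of the conjugates of $\Delta$ under $\mathcal U$, and then average the conjugates of $S$. By the minimax theorem, a single $S\in\mathcal C$ works for all $\Delta$, that is, $S\succeq\alpha I$.

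Put $A=Q^{1/2}$. The operator $S$ is the covariance of a mixture of symmetric $1$-subgaussian vectors. Their values have the form $\sqrt{t_i/2}\,A(g-g')$ with $g,g'\in G'$, and so lie in $A\mathcal N_2(G)$. □

For the next two statements, let $Z$ be any symmetric $1$-subgaussian vector in $\mathcal F(X)$ with finitely many values and covariance at least $\alpha I$, where $\alpha>0$. We use two auxiliary notions.

A vector $a$ is a *center* if $\xi-a$ is $\sqrt2$-subgaussian for some random vector $\xi$ whose values have the form $\lambda z$, with $\lambda\in[0,1]$ and $z$ a value of $Z$. A center multiplied by a number in $[0,1]$ is again a center.

A seminorm $\nu$ is *admissible* if $\mathrm E\,\nu(\gamma)\le1$. By Jensen's inequality, applied after conditioning on the component of $\gamma$ along $y$, it satisfies $\nu(y)\le\sqrt{\pi/2}\,\|y\|$.

*Lemma 6.2:* There is $\Lambda$ with $2\le\Lambda\le C\alpha^{-2}\ln(2m)$ for which the following holds. For every admissible $\nu$ and every real $j\ge1$ there is an admissible $\nu'$ such that, for every positive integer $N$, each $b$ with $\nu'(b)\le1$ and $\|b\|^2\le j$ can be written as

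$$b=\Lambda\Big(\frac1N\sum_{i=1}^Na_i+b'\Big),$$

where the $a_i$ are centers, $\nu(b')\le1$, and $\|b'\|^2\le j/N$.

*Proof: Step 1: Truncation.* Put $K=8C_0/\alpha$. Let $Z'=Z$ if $\nu(Z)\le K$, and $Z'=0$ otherwise. By Talagrand's inequality, $\Pr(\nu(Z)>K)\le\alpha^2/64$. For unit vectors $v$, we have $\mathrm E\langle v,Z\rangle^4\le16$. The Cauchy–Schwarz inequality then shows that $Z'$ has covariance at least $(\alpha/2)I$.

The vector $Z'$ is symmetric, and it is $1$-subgaussian because $\mathrm E\cosh\langle\theta,Z'\rangle\le\mathrm E\cosh\langle\theta,Z\rangle$. Define

$$\psi(\theta)=\ln\mathrm E\,e^{\langle\theta,Z'\rangle},\qquad\Theta=\{\theta\mid\psi(\theta)\le j\}.$$

The set $\Theta$ is compact, and every ray from the origin contains a point where $\psi=j$.

*Step 2: Construction of $\nu'$.* If $F\subseteq\Theta$ has at most $\lceil e^j\rceil$ elements, then $\mu=\max_{\theta\in F}|\langle\theta,Z'\rangle|$ satisfies $\mathrm E\,e^\mu\le4e^{2j}$. Hence $(\mathrm E\mu^2)^{1/2}\le2j+\ln4+\sqrt2\le5j$. By Lemma 4.2,

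$$\mathrm E\max_{\theta\in F}|\langle\theta,\gamma\rangle|\le\Gamma j,\qquad\text{where }\Gamma=C\alpha^{-1}\ln(2m)\ge1.\tag{6}$$

By (6) and Sudakov's inequality, for a large absolute constant $C_1$ the set $\Theta$ has no $C_1\Gamma\sqrt j$-separated subset of size $\lceil e^j\rceil$. Let $F$ be a maximal $C_1\Gamma\sqrt j$-separated subset of $\Theta$. Then (6) applies to $F$, so

$$\nu'(b):=(\Gamma j)^{-1}\max_{\theta\in F}|\langle\theta,b\rangle|$$

is admissible. Put $\Gamma'=(1+C_1)\Gamma$. If $\nu'(b)\le1$ and $\|b\|^2\le j$, then approximating $\theta$ by a point of $F$ gives

$$\langle\theta,b/\Gamma'\rangle\le j\qquad\text{for all }\theta\in\Theta.\tag{7}$$

*Step 3: Centers in every direction.* Let $\mathcal A$ be the set of centers $a$ with $\nu(a)\le K$ and $\|a\|^2\le j$. We show that whenever $\psi(\theta)=j$, some element of $\mathcal A$ has inner product at least $j$ with $\theta$.

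The function $\psi$ grows at most linearly, so there is a $u$ that maximizes $\psi(\theta+u)-\|u\|^2$. Let $\xi$ have the law of $Z'$ reweighted by $e^{\langle\theta+u,z\rangle-\psi(\theta+u)}$. For every $v$,

$$\ln\mathrm E\,e^{\langle v,\xi\rangle}=\psi(\theta+u+v)-\psi(\theta+u)\le\langle v,2u\rangle+\|v\|^2 .$$

Thus $a=2u$ is a center, and $a=\mathrm E\,\xi=\nabla\psi(\theta+u)$. In particular, $\nu(a)\le K$. Subgaussianity and the convexity of $\psi$ give

$$\tfrac12\|a\|^2\ge\psi(a)\ge\psi(\theta+u)+\langle a,a-\theta-u\rangle=\psi(\theta+u)+\tfrac12\|a\|^2-\langle\theta,a\rangle .$$

Using the maximality of $u$ once more, we obtain

$$\langle\theta,a\rangle\ge\psi(\theta+u)\ge j+\tfrac14\|a\|^2\ge\max\{j,\sqrt j\,\|a\|\}.$$

So $\min\{1,\sqrt j/\|a\|\}\,a$ is the required element of $\mathcal A$.

*Step 4: Sampling.* By Step 3, (7), and the separation theorem, $b/\Gamma'$ lies in the closed convex hull of $\mathcal A$. By Maurey's bound, it equals an average of $N$ elements of $\mathcal A$ plus an error $e$ with $\|e\|\le2\sqrt{j/N}$. The factor $2$ allows for the closure. By the triangle inequality, $\nu(e)\le2K$. Dividing the centers and $e$ by $2K$ proves the lemma with $\Lambda=2K\Gamma'$. □

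*Proposition 6.3:* Let $q$ be a positive integer and $0<\varepsilon\le1$. Every $y\in\mathcal F(X)$ is within $\varepsilon\|y\|$ of a linear combination of at most

$$Cq\,m^{1/q}\Lambda^{2q+2}\ln(2m/\varepsilon)$$

values of $Z$, with coefficients of $l_1$-norm at most $8\Lambda^{q+1}\|y\|$.

*Proof:* Put $j_l=m^{1-l/q}$ for $l=0,\dots,q$. Define seminorms backward: $\nu_{q+1}=0$, and $\nu_l$ is the seminorm that Lemma 6.2 assigns to $\nu_{l+1}$ and $j_l$. Let

$$\nu(y)=\max\{\nu_0(y),\|y\|/\sqrt m\}.$$

Then $\mathrm E\,\nu(\gamma)\le2$ and $\|y\|/\sqrt m\le\nu(y)\le2\|y\|$. Set $N=\lceil(8C_0+4)^2m^{1/q}\Lambda^{2q+2}\rceil$.

Suppose that $\nu(y)\le1$. Since $j_l/N\le j_{l+1}$ for $l<q$, we can apply Lemma 6.2 successively $q+1$ times, starting from $y$. This gives centers $a_{l,i}$ such that

$$y=\sum_{l=0}^q\frac{\Lambda^{l+1}}N\sum_{i=1}^Na_{l,i}+\Lambda^{q+1}b,\qquad\|b\|^2\le1/N .$$

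Let $u$ be the double sum with the centers replaced by independent copies of their random vectors $\xi_{l,i}$. Then $y-u-\Lambda^{q+1}b$ is $\sigma$-subgaussian with

$$\sigma^2=\frac2N\sum_{l=0}^q\Lambda^{2l+2}\le\frac{4\Lambda^{2q+2}}N .$$

By Talagrand's inequality,

$$\mathrm E\,\nu(y-u)\le(4C_0+2)\Lambda^{q+1}/\sqrt N\le1/2 .$$

By homogeneity, for every $y$ there is therefore a combination $u$ of at most $(q+1)N$ values of $Z$ with $\nu(y-u)\le\nu(y)/2$. Its coefficients have $l_1$-norm at most $2\Lambda^{q+1}\nu(y)$. Apply this $\lceil\log_2(2\sqrt m/\varepsilon)\rceil$ times to the successive residuals, and add the resulting combinations. □

Applied directly to $G$, Propositions 6.1 and 6.3 would lose a power of the index. We avoid this loss by applying them to a dictionary of subnetworks, whose index is polylogarithmic by Theorem 5.1.

*Theorem 6.4:* Let $G$ be a dictionary with $R=R_\delta(G)<\infty$, let $q$ be an integer with $1\le q\le L$, and let $0<\varepsilon\le1$. Every $f\in\mathcal F(X)$ is within $\varepsilon\|f\|$ of the input–output function of a network with at most

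$$R\,m^{9/q}L^{Cq}\ln(2/\varepsilon)$$

units from $G$, whose output weights have $l_1$-norm at most $(8m/\delta)^{Cq^2}\|f\|$.

*Proof:* Let $n=\lceil R\rceil\le2m$ and $G_1=\mathcal N_n(G)$. This is again an invariant dictionary.

Let $P$ be an invariant projection of rank $k\ge1$, and let $V$ be an invariant subspace of its range. Then $P_{V^\perp}P$ is an invariant projection of rank $k-\dim V$. By (1),

$$\dim V+nH_\delta(P_{V^\perp}PG)\ge k .$$

Theorem 5.1, applied to $PG$ in the range of $P$, gives $H_{\delta_1}(PG_1)\ge ck/L^4$. Hence $R_{\delta_1}(G_1)\le CL^4$, and $\ln(8m/\delta_1)\le CL$.

Apply Proposition 6.1 to $G_1$ at resolution $\delta_1$, with $q^2$ in place of $q$. We obtain an operator $A$ with $I\preceq A\preceq e^{Cq^2L}I$ and a vector $Z$ with values in $A\mathcal N_2(G_1)\subseteq A\mathcal N_{2n}(G)$. Since $q\le L$, the parameters of $Z$ satisfy

$$\alpha^{-1}\le L^Cm^{1/q^2},\qquad\Lambda\le L^Cm^{2/q^2}.$$

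Apply Proposition 6.3 to $y=Af$ with accuracy $\varepsilon/\|A\|$, and call the resulting combination $u$. Then

$$\|f-A^{-1}u\|\le\|y-u\|\le\varepsilon\|f\|.$$

The function $A^{-1}u$ is computed by a network over $G$ with at most

$$2n\cdot Cq\,m^{1/q}\Lambda^{2q+2}\ln(2m\|A\|/\varepsilon)$$

units. Because $1/q+(4q+4)/q^2\le9/q$, this is within the stated bound. The output weights have $l_1$-norm at most $8\Lambda^{q+1}\|A\|\|f\|\le e^{Cq^2L}\|f\|$. □

For fixed $q$, the weights are polynomial in $m/\delta$. The choice $q=\lceil\sqrt{\ln m/\ln L}\,\rceil$ gives weights of $l_1$-norm at most $e^{CL\ln m}\|f\|$ and at most $R\,\Omega\ln(2/\varepsilon)$ units, where

$$\Omega:=L^C\exp\big(C\sqrt{\ln m\,\ln L}\big).\tag{8}$$

We have $\Omega=m^{o(1)}$ whenever $\ln(1/\delta)\le m^{o(1)}$.

## VII. Choice of Dictionaries

In this section, we combine the lower and upper bounds. The first corollary determines the exponent of sparsity for polynomially bounded weights.

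*Corollary 7.1:* Consider dictionaries $G_m$ on domains of sizes $m\to\infty$. Assume that, for some constant $b_0$, every unit vector has an inner product of absolute value at least $m^{-b_0}$ with some element of $G_m$. Let tasks be drawn from product distributions with all $p_i\in[\eta,1-\eta]$, for a fixed $\eta>0$. For $\tau\ge0$, the following statements are equivalent, each preceded by "for every $\tau'>\tau$ there is $b>0$ such that, for all large $m$":

1) $s_{G_m}(f,1/2,m^b)\le m^{\tau'}$ with probability at least $1/2$;

2) $R_{m^{-b}}(G_m)\le m^{\tau'}$;

3) $s_{G_m}(f,1/2,m^b)\le m^{\tau'}$ for every task $f$.

*Proof:* Assume 1). We may take $b\ge b_0$, so that the index at resolution $1/(2m^b)$ is finite. By Theorem 3.2, this index is $O(m^{\tau'}\ln m)$. As $\tau'>\tau$ is arbitrary, 2) follows. Theorem 6.4, with $\varepsilon=1/(2\sqrt m)$ and a large fixed $q$, shows that 2) implies 3). Clearly, 3) implies 1). □

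The next corollary allows dependent labels and small probabilities of success.

*Corollary 7.2:* Let $f$ be drawn from an $\eta$-uncertain distribution, and let $\varepsilon=1/(4m)$, $W\ge1$, and $\delta=\varepsilon/W$. Suppose that

$$\Pr\big(s_G(f,\varepsilon,W)\le n\big)\ge e^{-t},$$

and that either $e^{-t}>1-\eta$ or $R_\delta(G)<\infty$. Then every task $f'$ satisfies

$$s_G\big(f',\varepsilon,e^{CL\ln m}\big)\le C_\eta(n+t)\,\Omega,$$

where $\Omega$ has the form (8) and $C_\eta$ depends only on $\eta$.

*Proof:* By Theorem 3.2, $R=R_\delta(G)$ is finite in both cases, and either $n>c_\eta R/L$ or $e^{-t}\le2e^{-c_\eta R}$. So $R\le C_\eta(nL+t)$. Apply Theorem 6.4 with accuracy $\varepsilon/\sqrt m$, and absorb powers of $L$ into $\Omega$. □

Thus, at this accuracy, a dictionary that serves an uncertain prior with high probability and moderate weights serves all tasks with nearly the same number of units. Restricting attention to the relevant tasks can save a power of $m$ only if the prior makes some labels almost certain given the others.

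Under symmetry, only a few projections have to be examined.

*Corollary 7.3:* Let $X=\{0,1\}^d$, let $\mathcal U$ be generated by permutations and negations of the inputs, and let $G$ be invariant. Denote by $\Pi_l$ the projection onto the span of the parities of degree $l$. Then $R^*\le R_\delta(G)\le(d+1)R^*$, where

$$R^*=\max\Big\{1,\ \max_{0\le l\le d}\binom dl\Big/H_\delta(\Pi_lG)\Big\}.$$

*Proof:* An invariant operator commutes with the negations, so it is diagonal in the basis of parities. It also commutes with the permutations, so its diagonal entries depend only on the degree. A nonzero invariant projection $P$ is therefore a sum of some of the $\Pi_l$. The summand of largest rank has rank at least $\operatorname{rank}P/(d+1)$ and satisfies $H_\delta(\Pi_lG)\le H_\delta(PG)$. □

With an irreducible group, the size of the dictionary, which is the quantity considered in [1], is all that matters.

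*Corollary 7.4:* Let a nonempty set $\mathcal G\subseteq\mathcal B(X)$ be preserved by a finite orthogonal group that acts irreducibly on $\mathcal F(X)$. Then every task is approximated within $1/2$ by a network with at most

$$\frac{m^{1+o(1)}}{\ln(1+\operatorname{card}\mathcal G)}$$

units from $\mathcal G$ and output weights of $l_1$-norm at most $e^{C\ln^2m}$. For such weights, this bound is optimal up to a factor $m^{o(1)}$.

*Proof:* Let $G=m^{-1/2}\mathcal G\cup\{0\}$. The only nonzero invariant projection is the identity. Hence $R_\delta(G)=m/\ln(1+\operatorname{card}\mathcal G)$ for all $\delta\le m^{-1/2}$. Apply Theorem 6.4 with $\delta=m^{-1/2}$, and Theorem 3.2 with the uniform distribution. □

For example, the corollary applies to every family of binary-valued units on $\{0,1\}^d$ that is closed under negations of inputs and multiplication by parities. Any family can be given this property by enlarging it by a factor of at most $2m^2$.

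## VIII. Conclusion

We have characterized, up to a subpolynomial factor, the bounded dictionaries that allow sparse approximation of uncertain classification tasks with moderately large output weights. Such a dictionary must be large in every projection, in proportion to the rank, and this condition is also sufficient. The same projections determine the capacity of networks with a given number of units, up to logarithmic factors and a polynomial change of resolution. Both results concern the number of units itself, rather than a convex substitute for it.

## IX. Discussion

Some loss in Theorem 6.4 is unavoidable. The point indicators are permuted by a group whose invariant projections have ranks $1$, $m-1$, and $m$. Their index at small resolution is therefore of order $m/\ln m$, while every task needs all $m$ of them. We do not know whether the factor (8) can be replaced by a power of $L$. Because of this factor, Theorem 6.4 improves on the trivial bound of $m$ units only when the entropy of the dictionary exceeds $\Omega$. In particular, it gives nothing new for perceptrons in fixed input dimension.

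The output weights in the upper bound are larger than those in the lower bound, which is why Corollary 7.1 is stated for the whole class of polynomially bounded weights. The networks approximate the values $\pm1$ with a linear output. The upper bound therefore yields exact classification by the sign of the output, but not exact equality of functions. The lower bound does not cover networks that are required only to have the correct sign, or only a small average error.

The proofs show that sparse networks exist and do not provide an efficient method for finding them. It also remains open to characterize sparsity for priors under which some labels are nearly determined by the others. By Corollary 7.2, these are the priors for which, at high accuracy, relevant tasks can be substantially easier than arbitrary ones.
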